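# Up to truncation, HMMs can generate bounded Dyck languages with logarithmic memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Hewitt et al. (2020) showed that generating Dyck-$(k,m)$, the language of $k\ge2$ bracket types nested to depth at most $m$, takes $\Theta(m\log k)$ bits of recurrent memory. Generation there means that thresholding the next-token probabilities yields the language, and the memory is updated deterministically. We prove that with randomized updates, that is, in a hidden Markov model (HMM), $O(\log k+\log m)$ bits of hidden state suffice, with any prescribed ratio between the probabilities of allowed and disallowed tokens. This is optimal whenever the ratio is at least 3.

We then ask for more: after every valid prefix, each token must receive at least $1-\delta$ times its probability under the Dyck distribution that closes brackets with probability $q$. For fixed $k,q,\delta$, we determine the exact exponential growth rate in $m$ of the number of states required. For sufficiently small fixed $\delta$, that number is $\Theta(m^2/\log m)$ if $q\le 1/(k+1)$, and exponential otherwise.

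## 1 Introduction

Bounded-depth bracket languages are a standard test of how sequence models handle hierarchy. Hewitt et al. (2020) introduced Dyck-$(k,m)$ for this purpose and built finite-precision RNNs that generate it with $O(m\log k)$ hidden units. They also proved a matching lower bound for arbitrary update and readout functions: the $k^m$ full stacks have different futures, so they need different memory states.

That argument assumes that a prefix determines the memory state. A generator already draws random numbers to choose its tokens, and could also use them to decide what to remember. A finite-precision recurrent generator with this ability is a hidden Markov model. If its support must be exactly Dyck-$(k,m)$, it still needs $k^m$ states. But Hewitt et al. define generation by *truncated* support, in which tokens below a probability threshold are discarded.

We prove that, under this definition, randomness reduces the memory exponentially in the depth. An HMM with $O(km^2+k^3m)$ states generates Dyck-$(k,m)$, and allowed tokens can be made more probable than disallowed ones by any prescribed factor. None of its states holds more than three bracket types. When the factor is at least 3, its $O(\log k+\log m)$ bits are optimal up to a constant.

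The threshold in this construction is small, so one may suspect that it relies on an unnatural distribution. Our second contribution addresses this. Consider the distribution that closes a bracket with probability $q$ and otherwise opens a random one. We ask for an HMM that approximates it to a small fixed accuracy after every valid prefix, with $k$ and $q$ fixed and $m$ growing. There is a sharp transition at $q=1/(k+1)$. At or below this value, $\Theta(m^2/\log m)$ states are necessary and sufficient. Above it, exponentially many are needed, and we find the base of the exponential.

Both sides occur in Hewitt et al.'s paper. Their LSTM construction weights all allowed tokens equally, which corresponds to the critical value $q=1/(k+1)$. Their training data are drawn using $q=1/2$, where we show that nearly all of the $m\log k$ bits are needed even with randomness.

### 1.1 Motivating stochastic memory

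Producing a distribution and computing its conditional probabilities are different tasks. An HMM produces text while occupying one state at a time. An observer who predicts that text maintains a posterior distribution over the states, and this posterior can hold a whole stack even if no state does. A deterministic recurrence does both tasks with the same memory.

Our bounds concern the first task, so they do not contradict the deterministic lower bound. Computing our HMMs' conditional probabilities, for instance to apply the truncation while sampling, still requires distinguishing all stacks. Their untruncated samples can leave the language, as those of any softmax model can.

## 2 Related Work

Later work on recurrent models for Dyck-$(k,m)$ has improved constants and extended the construction. Svete et al. (2024) use $2m\lceil\log(k+1)\rceil$ units and treat more general bounded stacks. Sarrof et al. (2024) obtain width $O(m\log k)$ for two-layer state space models. These models update their states deterministically. For randomized *acceptors* of Dyck languages, Magniez et al. (2014) prove streaming bounds in terms of the string length. We know of no earlier generator for Dyck-$(k,m)$ with a number of memory states polynomial in $k$ and $m$.

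Probabilistic automata can be much smaller than deterministic ones (Ambainis, 1996). It is also known that generating a process can take less memory than predicting it; see Löhr and Ay (2009), Marzen and Crutchfield (2017), and Feng and Meng (2026) for this distinction and its quantitative study. We determine when it applies to bounded hierarchical structure.

We use several known ideas. Forgetting part of a stack is a classical way to approximate a context-free language (see Nederhof, 2000). Normalizing weights into probabilities is standard (see Abney et al., 1999). Our exponential lower bound uses the decoding inequality familiar from Nayak (1999). Our rounding arguments descend from Rabin's (1963) packing argument for isolated cutpoints.

## 3 Preliminaries and definitions

### 3.1 Formal languages

Throughout, $k\ge2$, $m\ge1$, and logarithms are base 2 unless marked. The vocabulary is $\Sigma=\{\langle_a,\rangle_a\}_{a\in[k]}$, and $\omega$ ends a string. The depth $d(x)$ is the number of open brackets in $x$ minus the number of close brackets.

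A string $x\in\Sigma^*$ is *in range* if all its prefixes have depth in $[0,m]$. A bracket that moves the depth between $h-1$ and $h$ has *level* $h$. Each close bracket forms a *pair* with the latest open bracket of its level. A string in range is *valid* if the two types agree in every pair.

Dyck-$(k,m)$ consists of the strings $x\omega$ with $x$ valid and $d(x)=0$. A token is *allowed* after a valid string if the result is a prefix of a string in this language.

### 3.2 Hidden Markov models

**Definition 1 (HMM).** An HMM has $n$ states and an initial distribution over them. In state $i$, it draws a token $\sigma\in\Sigma\cup\{\omega\}$ from a distribution depending on $i$. It stops if $\sigma=\omega$, and otherwise draws its next state from a distribution depending on $(i,\sigma)$. Its *memory* is $\log n$ bits.

This is the machine in the lower bound of Hewitt et al. (2020, Theorem 6), with randomized state. We write $f(y\mid w)$ for the probability that the output continues with $y$, given that it begins with $w$.

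### 3.3 Generating a language and matching a distribution

**Definition 2 (generation with a gap).** A model $f$ generates Dyck-$(k,m)$ with gap $R>1$ if there is an $\epsilon>0$ such that, after every valid string, allowed tokens have probability at least $\epsilon$ and all other tokens have probability at most $\epsilon/R$.

This implies generation in the sense of Hewitt et al., who require only that the other tokens have probability below $\epsilon$.

For $q\in(0,1)$, put $p=1-q$ and define a distribution $D_q$ on Dyck-$(k,m)$. At depth below $m$, each open bracket has probability $p/k$. The remaining probability $q$ goes to the correct close bracket, or to $\omega$ at depth 0. At depth $m$, the correct close bracket has probability 1.

**Definition 3 (matching).** For $\delta\in(0,1)$, a model $f$ $\delta$-matches $D_q$ if
$$f(\sigma\mid w)\ge(1-\delta)D_q(\sigma\mid w)$$
for every valid $w$ and every token $\sigma$. Let $N(m)=N_{k,q,\delta}(m)$ be the least number of states in an HMM that does so.

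In particular, the two next-token distributions are within $\delta$ in total variation after every valid prefix, however long or improbable.

## 4 Formal results

We begin with generation of the language.

**Theorem 1.** *For all $k\ge2$, $m\ge1$ and $R>1$, an HMM with at most $km^2+3k^3m$ states generates Dyck-$(k,m)$ with gap $R$ and threshold $\epsilon=\Omega((kmR)^{-2})$.*

**Theorem 2.** *Every HMM that generates Dyck-$(k,m)$ with gap 3, at any threshold, has*
$$n\ge k/3\qquad\text{and}\qquad n=\Omega\big((m/\log(m+1))^{1/3}\big)$$
*states. Hence, for every gap $R\ge3$, the optimal memory is $\Theta(\log k+\log m)$ bits.*

For matching, the relevant quantity is
$$F(\theta)=\frac{1-\sqrt{1-4\theta^2pq}}{2\theta p},\qquad 0<\theta<1.$$
It is the probability that a walk ever drops below its starting point, if it steps up with probability $\theta p$, steps down with probability $\theta q$, and otherwise stops.

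**Theorem 3.** *Fix $k\ge2$ and $q,\delta\in(0,1)$, and let $F=F(1-\delta)$. Then $N(m)\ge(kF)^m$ for all $m$, and*
$$\lim_{m\to\infty}N(m)^{1/m}=\max\{1,kF\}.$$

We have $F<\min\{1,q/p\}$, and $F$ tends to this bound as $\delta\to0$. So $N(m)$ is exponential for small $\delta$ exactly when $q>1/(k+1)$. In the other case we determine its order.

**Theorem 4.** *Fix $k\ge2$ and $0<q\le1/(k+1)$. For every fixed $\delta\in(0,1)$, we have $N(m)=O(m^2/\log m)$. If $\delta$ is below a positive constant depending only on $k$ and $q$, then*
$$N(m)=\Theta(m^2/\log m).$$

The implied constants in Theorem 4 depend on $k,q,\delta$.

**Note on the two distributions.** The distribution $D_{1/(k+1)}$ is uniform on the allowed tokens. So for fixed $k$ and $R$, Theorem 4 gives an $O(m^2/\log m)$-state generator with gap $R$ at Hewitt et al.'s own threshold, $\epsilon=1/(2(k+1))$.

Their training distribution, before length restrictions, is $D_{1/2}$. For it, Theorem 3 gives $N(m)\ge\big(k(1-\sqrt{2\delta})\big)^m$ whenever $\delta<1/2$.

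## 5 Generation by remembering one bracket

We give the intuition in this section and the next. Full proofs are in the Appendix.

Both constructions start from a version of $D_q$ that may stop at any step with a small probability. We replace its stack by a small automaton that checks only some pairs. This adds invalid strings. If they carry little weight after every valid prefix, then normalizing the weights gives an HMM with nearly the right conditional probabilities.

For Theorem 1 we take $q$ small. Most brackets then stay open until the process stops, except at the top two levels, where the depth bound forces repeated opening and closing. The HMM stores those two levels. It also guesses the lowest open bracket that will ever be closed, and stores that bracket.

Suppose an observer now sees a close bracket below the top two levels. By far the likeliest explanation is that the HMM planned to close this bracket and no lower one, and so stored its type. If another close bracket follows, the posterior moves to the rarer explanation that the HMM stored the next bracket down. Each level of the stack is thus held by a different hypothesis, which dominates when that level is closed.

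## 6 Matching a distribution

### 6.1 Where the transition comes from

The process descends through $t$ existing levels with probability about $F^t$. If it has forgotten those levels, it must give comparable weight to all $k^t$ ways of closing them. The total, $(kF)^t$, is summable exactly when $kF<1$.

Storing a fraction $\alpha$ of the levels changes this to $(k^{1-\alpha}F)^t$, at a cost of $k^{\alpha m}$ states. Taking $k^\alpha$ just above $kF$ gives the rate in Theorem 3. Brackets that have not been opened yet also contribute, and we control them with a buffer of constant size.

### 6.2 Saving a logarithmic factor

Long continuations now carry little weight, so it is enough to check the last $\ell=\Theta(\log m)$ tokens before the process stops. These tokens involve only one block of $4\ell$ levels. There are $O(m/\ell)$ blocks, each with $k^{4\ell}$ possible contents. Storing a block's index and contents would multiply these two numbers.

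We make them add. The hypotheses for all blocks share one array of $k^{4\ell}$ positions, which each token permutes. A new hypothesis enters at the origin, and the previous occupant moves to a spare position. The newest hypothesis has the largest weight, and its position spells out the top block. Closing that block undoes the permutations and exposes the previous block. This takes $O(k^{4\ell}+m/\ell)$ positions per depth.

## 7 Discussion and conclusion

The $\Omega(m\log k)$ bound for generating Dyck-$(k,m)$ depends on deterministic updates. With randomized updates and a gap of at least 3, the answer is $\Theta(\log k+\log m)$ bits. Passing a truncated-support test therefore does not show that a model's sampled state holds a stack. Accurately matching $D_{1/2}$ after every valid prefix does require nearly a stack's worth of memory.

Theorems 1 and 2 determine the number of bits up to a constant factor, but leave a polynomial gap in the number of states. We also leave open whether noisy Simple RNNs can realize these generators with $O(\log k+\log m)$ units.

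## A Appendix outline

Section B shows how to obtain HMMs from weighted automata. Section C proves the three lower bounds. Section D proves Theorem 1, and Section E proves the upper bounds in Theorems 3 and 4.

## B Preliminaries

### B.1 Weights

Given $\theta\in(0,1)$, assign weights to tokens regardless of type:

- an open bracket has weight $\theta p/k$;
- a close bracket of level below $m$ has weight $\theta q$;
- a close bracket of level $m$ has weight $\theta$.

For $x$ in range, let $\pi(x)$ be the product of its token weights. The *stopping weight* at depth $h$ is $\tau_h=1-\theta$ for $h>0$, and $\tau_0=1-\theta+\theta q$.

After a valid string, an allowed bracket has $\theta$ times its $D_q$-probability as its weight. These weights and the stopping weight sum to 1, and the process they define stops almost surely. Hence, for valid $w$,
$$\sum_{y:\ wy\text{ valid}}\pi(wy)\,\tau_{d(wy)}=\pi(w).\tag{1}$$

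A *weighted automaton* has nonnegative initial, transition and final weights. The weight of a run is the product of these, and the weight of a string is the sum over its runs.

**Lemma 1 (normalization).** *Suppose an $n$-state weighted automaton gives weight $W(x)=\pi(x)\tau_{d(x)}c(x)$ to each string in range and $0$ to all others, where $c\ge1$ on valid strings. For $x$ in range, put*
$$Z(x)=\frac1{\pi(x)}\sum_yW(xy).$$
*If $Z$ is finite on the empty string, then some HMM with at most $n$ states satisfies, for valid $w$ and $w\sigma$ in range,*
$$f(\sigma\mid w)=\frac{\pi(w\sigma)}{\pi(w)}\frac{Z(w\sigma)}{Z(w)},\qquad f(\omega\mid w)=\frac{\tau_{d(w)}c(w)}{Z(w)}.$$
*It never leaves the range. Moreover, $Z(w)\ge1$, and $f(\sigma\mid w)\ge\theta D_q(\sigma\mid w)/Z(w)$ for every token $\sigma$.*

*Proof.* Delete the states that lie on no run of positive weight. Let $g(i)\in(0,\infty)$ be the total weight of all ways to finish from state $i$. Multiply each transition weight from $i$ to $j$ by $g(j)/g(i)$, and divide the final weight of $i$ by $g(i)$. The weights leaving each state now sum to 1.

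Start in state $i$ with probability proportional to its initial weight times $g(i)$. The factors of $g$ telescope, so this HMM outputs $x\omega$ with probability proportional to $W(x)$. This gives the two formulas. Equation (1) gives $Z\ge1$ on valid strings, and the last claim follows. ∎

### B.2 Descents

A *descent from $h$* is a string that starts at depth $h$, stays in range, and ends on first reaching depth $h-1$. For $h<m$, it consists of zero or more excursions followed by a close bracket. Each excursion is an open bracket followed by a descent from $h+1$.

Suppose the descents from $h+1$ have total weight $x<1/(\theta p)$. Then the descents from $h$ with a given last token have total weight
$$\varphi(x)=\frac{\theta q}{1-\theta px}.$$

The function $\varphi$ is increasing and maps $[0,1]$ into itself. Its fixed points are the roots of $\theta px^2-x+\theta q$. This polynomial is positive at $0$ and negative at both $1$ and $q/p$. Thus $F(\theta)$ is the only fixed point in $[0,1]$, and
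$$F(\theta)<q/p,\qquad F(\theta)=\theta\big(q+pF(\theta)^2\big)<\theta.\tag{2}$$
Iterating $\varphi$ from any point of $[0,1]$ converges monotonically to $F(\theta)$.

## C Proving the lower bounds

Let $f_i(y)$ be the probability that the output from state $i$ begins with $y$. Let $u_w$ be the posterior distribution of the state after $w$. Then
$$f(y\mid w)=\sum_i u_w(i)f_i(y)\le\sum_i f_i(y).\tag{3}$$

### C.1 Generation (Theorem 2)

**Dependence on $k$.** At depth 0 there are $k+1$ allowed tokens, so $\epsilon\le1/(k+1)$. At depth $m$ there are $2k$ disallowed tokens, so the correct close bracket has probability at least $1-2k\epsilon/3\ge1/3$. By (3), $\sum_if_i(\rangle_a)\ge1/3$ for every $a$. Summing over $a$ gives $n\ge k/3$.

**Dependence on $m$.** For $w\in\{\langle_1,\langle_2\}^m$, let $v_w(i)$ be the probability of emitting $w$ and arriving in state $i$. The probability of a single run on such a string is determined by its first state and by how often it uses each of $2n^2$ transitions. So all positive run probabilities lie in one set $Q$ of size at most $n(m+1)^{2n^2}$.

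At most $n^m$ runs on $w$ end in $i$. Hence $v_w(i)$ is zero or lies in $[t,n^mt]$ for some $t\in Q$. For each $i$, record $\lfloor\log_{3/2}v_w(i)\rfloor$, with a special symbol for zero. The number of possible records is at most
$$\big(1+|Q|(2m\log n+2)\big)^n=2^{O(n^3\log(m+1))}.$$

Suppose $w\ne w'$ have the same record. For every $y$, the probabilities of the prefixes $wy$ and $w'y$ are then within a factor $3/2$. So the next-token probabilities after them are within a factor $9/4$.

Let $y$ close the longest common top part of the two stacks. Both $wy$ and $w'y$ are valid, and some close bracket is allowed after only one of them. This contradicts gap 3. The $2^m$ records are therefore distinct, and $m=O(n^3\log(m+1))$.

Finally, $n\ge2$, since $\omega$ is allowed after some valid strings and not others. Together these bounds give $\log n=\Omega(\log k+\log m)$. Theorem 1 gives the matching upper bound. ∎

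### C.2 The exponential bound (Theorem 3)

Let $f$ $\delta$-match $D_q$, and put $\theta=1-\delta$. For a string $w$ of $m$ open brackets, let $Y_w$ be the set of valid continuations that end on first reaching depth 0.

The valid descents from $h$ have total weight $\varphi^{m-h}(\theta)$, which is at least $F$ by (2). Matching therefore gives
$$\sum_{y\in Y_w}f(y\mid w)\ge F^m.$$

A string in $Y_w$ determines $w$, so the sets $Y_w$ are disjoint. Their union is prefix-free, so it has total $f_i$-probability at most 1 for each state $i$. Summing (3) over all $w$ and all $y\in Y_w$ gives $k^mF^m\le n$. ∎

### C.3 The bound $\Omega(m^2/\log m)$ (Theorem 4)

Let $f$ $\delta$-match $D_q$, and put $\theta=1-\delta$. Take $\delta$ small enough that
$$7\delta<\theta q\qquad\text{and}\qquad A':=(p/k+\delta)(q+\delta)<A:=\theta^2p/k.$$
We may assume $n\le m^2$.

For $0\le h<m$, let $C_h$ be the set of states that have positive posterior after some string of $h$ open brackets, but after no shorter string of open brackets. These sets are disjoint. We show that $|C_h|=\Omega(h/\log m)$.

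**Isolating $C_h$.** Matching implies $f(\sigma\mid w)\le D_q(\sigma\mid w)+\delta$. So the continuation $\langle_1\rangle_1$ has probability at least $A$ after a valid string of depth $m-1$, and at most $A'$ after a valid string of smaller depth. Define
$$y_h=\langle_1^{\,m-1-h}\,(\langle_1\rangle_1)^J.$$

For a string $w$ of $h$ open brackets, we have $f(y_h\mid w)\ge(\theta p/k)^mA^J$. Suppose $u_w(i)>0$ and $i\notin C_h$. Then $u_{w'}(i)>0$ for a shorter string $w'$ of open brackets, so
$$f_i(y_h)\le \frac{f(y_h\mid w')}{u_{w'}(i)}\le\frac{(A')^J}{u_{w'}(i)}.$$
Consequently, the probability distribution
$$\mu_w(i)=\frac{u_w(i)f_i(y_h)}{f(y_h\mid w)}$$
tends to zero outside $C_h$ as $J\to\infty$. Put $\beta=\delta(\theta q)^m$. There are finitely many pairs $(w,i)$, so we can fix $J$ such that $\mu_w(i)<\beta/n$ whenever $i\notin C_h$.

**Counting.** For every string $s$,
$$f(s\mid wy_h)=\sum_{i:\,f_i(y_h)>0}\mu_w(i)\frac{f_i(y_hs)}{f_i(y_h)}.$$
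The fractions lie in $[0,1]$ and do not depend on $w$. For each $i\in C_h$, record "small" if $\mu_w(i)<\beta/n$, and record $\lfloor\log\mu_w(i)\rfloor$ otherwise. Suppose two distinct strings $w,w'$ of $h$ open brackets have the same record. Then, for all $s$,
$$f(s\mid wy_h)\le2f(s\mid w'y_h)+\beta,$$
and the same holds with $w$ and $w'$ exchanged.

Let $s$ close the longest common top part of the stacks of $wy_h$ and $w'y_h$. Let $\sigma$ be the correct close bracket after $wy_hs$, and put $X=f(s\mid wy_h)$. Since $X\ge(\theta q)^m$, we have $\beta\le\delta X$. Since $\sigma$ is disallowed after $w'y_hs$,
$$\theta qX\le f(s\sigma\mid wy_h)\le2\delta f(s\mid w'y_h)+\beta\le2\delta(2X+\beta)+\beta\le7\delta X.$$
This is a contradiction, so the records are distinct and
$$k^h\le\big(\log(n/\beta)+3\big)^{|C_h|}.$$
The base is $O(m)$. Hence $n\ge\sum_{h<m}|C_h|=\Omega(m^2/\log m)$. ∎

## D Proving generation in $O(km^2+k^3m)$ states

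For $m\le2$, store the whole stack and emit according to $D_{1/(k+1)}$. This uses at most $1+k+k^2$ states. For $m\ge3$, put
$$\gamma=\frac1{128mR},\qquad q=\Big(\frac{\gamma}{2k}\Big)^2,\qquad\theta=1-q^{3/2}.$$

### D.1 The automaton

Call a pair of $x$ *outermost* if no other pair of $x$ encloses it. Brackets left unclosed do not count as pairs. Let $c(x)=1$ if the types agree in all outermost pairs and in all pairs of level $m-1$ or $m$. Otherwise let $c(x)=0$.

The automaton stores the depth $h$. It also stores any open types at levels $m-1$ and $m$, and checks them when they close. In addition, it is either *idle* or *waiting* for a bracket of some level $j\le h$ and type $a$.

- It starts idle, and only idle states are final.
- When idle, it reads only open brackets. On each, it either stays idle or starts waiting for that bracket.
- When waiting, it continues until level $j$ closes. That close bracket must have type $a$, and the automaton then becomes idle.

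An accepting run must wait for exactly the outermost pairs, so $x$ has exactly $c(x)$ accepting runs. Attaching the token and stopping weights gives an automaton of the form in Lemma 1. Its number of states is at most
$$\sum_{h=0}^{m-2}(1+hk)+k\big(1+(m-1)k\big)+k^2(1+mk)\le km^2+3k^3m.$$

### D.2 Bounding the weight of continuations

We show that $Z(x)\le8$ for every $x$ in range. For an upper bound, we enforce only the checks at levels $m-1$ and $m$.

Let $G_h$ be the total weight of descents from $h$. Then $G_m=\theta$, and
$$G_{m-1}=\frac{\theta q}{1-\theta^2p}\le\frac{\theta q}{\theta q+1-\theta}\le\frac1{1+\sqrt q}.$$
For $h\le m-2$, the last token is unchecked, so $G_h=k\varphi(G_{h+1})$. Since $1-G_{m-1}\ge\sqrt q/2$, we get $G_{m-2}\le2k\sqrt q=\gamma$. By downward induction, $G_h\le kq/(1-\gamma)\le\gamma$ at all lower levels.

Let $T_j$ be the total weight, including the stopping weight, of continuations from depth $j$ that never go below $j$. For $j\ge m-2$, all their pairs are checked, so $T_j\le1$ by (1). For smaller $j$, the continuation makes some excursions, and then either stops or opens a bracket that is never closed. Thus
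$$T_j=\frac{\tau_j+\theta pT_{j+1}}{1-\theta pG_{j+1}}\le\frac{\max\{1,T_{j+1}\}}{1-\gamma},$$
which gives $T_j\le(1-\gamma)^{-m}\le2$.

Splitting continuations from depth $h=d(x)$ by their minimum depth, we obtain
$$Z(x)\le\sum_{j\le h}G_hG_{h-1}\cdots G_{j+1}T_j\le2\Big(3+\frac\gamma{1-\gamma}\Big)\le8.$$

### D.3 Completing the proof of Theorem 1

Apply Lemma 1 and put $\epsilon=q/16$. Since $q\le p/k$, every allowed token has probability at least $\theta q/8\ge\epsilon$. There are three kinds of disallowed token.

- A bracket that leaves the range has probability 0.
- At positive depth, $\omega$ has probability at most $1-\theta=q^{3/2}\le q\gamma$.
- A wrong close bracket of level $1$, $m-1$ or $m$ has probability 0. At any other level $h$, its pair must not be outermost, so the continuation must begin with a descent from $h-1$. Its probability is therefore at most $q\cdot G_{h-1}\cdot8\le8q\gamma$.

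Since $8q\gamma\le\epsilon/R$, the HMM generates Dyck-$(k,m)$ with gap $R$. ∎

## E Proving the upper bounds for matching

**Proposition 1.** *Fix $k,q,\delta$ and $\alpha\in[0,1]$ with $k^{1-\alpha}F(1-\delta)<1$. Then $N(m)=O(k^{\alpha m}m^2/\log m)$.*

If $kF<1$, we take $\alpha=0$. By (2), this covers every $q\le1/(k+1)$. If $kF\ge1$, we let $k^\alpha$ decrease to $kF$. Together with Section C, the proposition therefore proves Theorems 3 and 4.

By continuity, choose $1-\delta<\theta_0<\theta_1<1$ such that $F_1=F(\theta_1)$ satisfies
$$\lambda:=k^{1-\alpha}F_1<1.$$
All constants below are independent of $m$, which we take to be large.

### E.1 A partial stack

Let $S$ be the set of levels $h\le m$ with $\lfloor\alpha h\rfloor>\lfloor\alpha(h-1)\rfloor$, so that $|S|\le\alpha m$. Put $\kappa_h=1$ for $h\in S$ and $\kappa_h=k$ otherwise. Any interval $I$ of levels contains at least $\alpha|I|-1$ members of $S$. Hence
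$$\prod_{h\in I}\kappa_hF_1\le k\lambda^{|I|}.\tag{4}$$

The deterministic automaton $B_r$ stores the depth, the open types at levels in $S$, and a buffer holding the types of at most $r$ topmost open brackets. An open bracket enters the buffer, and the oldest entry is dropped if the buffer overflows.

A close bracket must match the newest buffer entry, if there is one, and that entry is removed. If its level is in $S$, it must match the stored type. The automaton reads every string in range that passes these checks, including all valid strings. It has at most $2k^{r+\alpha m}$ states per depth.

**Lemma 2 (long continuations are light).** *There are constants $r$ and $C$ such that, from any state of $B_r$, the readable strings of length $t$ have total $\theta_0$-token weight at most $Cz^t$, where $z=\theta_0/\theta_1<1$.*

*Proof.* Use the token weights and the function $\varphi$ for $\theta_1$. It suffices to bound the total weight of all readable strings by a constant.

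Put $\rho(x)=\theta_1p/(1-\theta_1px)$. By (2), $\rho(F_1)=pF_1/q<1$. Also $\varphi'(F_1)=F_1\rho(F_1)<F_1$. So we can fix $\eta>0$ and $\rho_1<1$ with $F_1+\eta\le1$ and
$$\varphi'(x)\le F_1,\qquad\rho(x)\le\rho_1\qquad\text{for }0\le x\le F_1+\eta.\tag{5}$$

*Pairs.* Let $H_h$ be the total weight of readable descents from $h$ just after level $h$ is opened. Let $G_h$ be the corresponding weight when the last token is fixed and exempt from checking. Then $G_m=\theta_1$, and $G_h=\varphi(H_{h+1})$ for $h<m$.

A bracket of level $h$ is dropped from the buffer exactly when depth $h+r$ is reached before it closes. For $h>m-r$ this cannot happen, so
$$H_h=G_h=\varphi^{m-h}(\theta_1)\le1.$$
For $h\le m-r$, the readable descents that avoid depth $h+r$ are fully checked and have weight $\varphi^r(0)$. The others have $\kappa_h$ choices of last token. Hence
$$H_h=\varphi^r(0)+\kappa_h\big(G_h-\varphi^r(0)\big).$$

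Put $e_h=H_h-F_1$ and
$$\zeta=\max\big\{\varphi^{r-1}(\theta_1)-F_1,\ k(F_1-\varphi^r(0))\big\},\qquad\bar e=\frac{k\zeta}{1-\lambda}.$$
By §B.2, $\zeta\to0$ as $r\to\infty$. Fix $r$ such that $\bar e\le\eta$ and $\lambda(1+\bar e)<1$.

We have $0\le e_{m-r+1}\le\zeta$. If $h\le m-r$ and $0\le e_{h+1}\le\eta$, then (5) gives $0\le G_h-F_1\le F_1e_{h+1}$, and so
$$0\le e_h=\kappa_h(G_h-F_1)+(\kappa_h-1)\big(F_1-\varphi^r(0)\big)\le\kappa_hF_1e_{h+1}+\zeta.$$
Unrolling this recurrence and applying (4) gives $e_h\le\zeta\sum_{t\ge0}k\lambda^t=\bar e\le\eta$. The downward induction therefore continues to level 1. In particular,
$$G_h\le F_1(1+\bar e)\qquad\text{for }h\le m-r.\tag{6}$$

*All strings.* Let $T_j$ be the total token weight of readable strings from depth $j$ that never go below $j$. Then $T_m=1$, and
$$T_j=\frac{1+\theta_1pT_{j+1}}{1-\theta_1pH_{j+1}}.$$
At the top $r$ depths, we use $T_j\le(1+T_{j+1})/(1-\theta_1)$. For $j\le m-r$, (5) gives $T_j\le1/(1-\theta_1)+\rho_1T_{j+1}$. Thus $T_j=O(1)$ uniformly in $j$ and $m$.

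From any state at depth $h$, splitting by minimum depth bounds the total weight by
$$\sum_{j\le h}T_j\prod_{i=j+1}^h\kappa_iG_i.$$
At most $r$ factors have $i>m-r$, and each is at most $k$. If $t$ factors remain, their product is at most $k(\lambda(1+\bar e))^t$ by (4) and (6). So the sum is $O(1)$. ∎

### E.2 Checking the last tokens

Put $\ell=\lfloor\frac18\log_km\rfloor$ and $L=4\ell$, so that $k^L\le\sqrt m$. We may assume $\ell\ge2$.

**Lemma 3 (shared checker).** *There is a weighted automaton that tracks the depth, has $O(m/\log m)$ states per depth, and has a weight function $c$ with the following properties whenever $w$ is valid and $wy$ is in range.*

1. *If $wy$ is valid, then $1\le c(wy)\le1+1/(\ell-1)$.*
2. *If $wy$ is invalid and $|y|\le\ell$, then $c(wy)\le1/(\ell-1)$.*
3. *If $|y|>\ell$, then $c(wy)\le(|y|+2)\,\ell^{1+|y|/L}$.*

*Proof.* Identify the bracket types with $\mathbb Z_k$, and allow depths up to $m+2\ell$. For $i\ge0$, *block* $i$ is the interval $(iL,(i+1)L]$, and its *middle* is $(iL+\ell,iL+3\ell]$.

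We build an automaton whose weight $c_0$ has the three properties when the final depth lies in a middle, and is zero otherwise. Then we take
$$c(x)=c_0(x)+c_0(\langle_1^{\,2\ell}x).$$
Exactly one of these two strings ends in a middle, and the padding is never closed. The second term is computed by a second copy of the automaton with different initial weights.

*Construction.* At each depth there is an idle state, a *position* for each $v\in\mathbb Z_k^L$, and one *spare position* for each block. The automaton starts idle and can remain idle on every token. Let $\mathbf e_j$ denote the $j$th unit vector.

An open bracket of type $a$ and level $iL+j$, where $1\le j\le L$, sends position $v$ to $v+a\mathbf e_j$. A close bracket of that type and level sends $v$ to $v-a\mathbf e_j$. Spare positions stay fixed. When $j=1$, these rules are modified as follows.

- On opening, position $\mathbf 0$ moves instead to spare position $i$. The idle state has an additional transition to $a\mathbf e_1$, of weight $\ell^i$.
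- On closing, position $a\mathbf e_1$ has no transition, and spare position $i$ moves to $\mathbf 0$.

All these transitions have weight 1, except the one stated to have weight $\ell^i$.

From a position $v\in\mathbb Z_k^L$ at depth $iL+j$, a run may also begin a *final check*, multiplying its weight by $\ell^{-i}$. It treats $(v_1,\dots,v_j)$ as the stack contents of block $i$, and reads exactly $\ell$ more tokens while maintaining that stack. It accepts if the depth stays in the block, all close brackets match, and the final depth is in the middle. There is no other way to accept.

Entry into the check is merged with its first token, so there are no empty transitions. The number of states per depth is $O(\ell k^L+m/L)=O(m/\log m)$.

*Runs on valid strings.* Consider the runs that have not begun a final check. After a string of open brackets ending in block $i$, there is exactly one non-idle run of weight $\ell^{i'}$ for each $0\le i'\le i$. The run of weight $\ell^i$ is at the position that lists the contents of block $i$, padded with zeros. Along such a string, each spare position is empty until its block is entered.

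It follows that appending an open bracket and its matching close bracket restores all runs. The translations cancel, any newly created run dies, and any run moved to the spare position returns to $\mathbf 0$. By induction on length, the same description holds after every valid string, with its stack in place of the string of open brackets.

*Properties 1 and 2.* Suppose $x=wy$ ends in the middle of block $i$, and let $x'$ be $x$ without its last $\ell$ tokens. From $x'$ onward, the depth stays in block $i$. Every accepting run begins its final check after $x'$.

Under the hypothesis of either property, $x'$ is valid. The run of weight $\ell^i$ holds the true contents of the block. It contributes 1 if $x$ is valid and 0 otherwise. The remaining runs contribute at most
$$\sum_{i'<i}\ell^{i'-i}\le\frac1{\ell-1}.$$

*Property 3.* Let $i^*$ be the highest block visited from the end of $w$ onward. Then $i^*\le i+1+|y|/L$. The non-idle runs after $w$ have total weight at most $2\ell^{i^*}$. Each later token creates at most one more, of weight at most $\ell^{i^*}$.

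Moves between positions are deterministic and have weight 1, so they cannot increase the total. Multiplying by the factor $\ell^{-i}$ of the final check gives the bound. ∎

### E.3 Completing the proof of Proposition 1

Take the product of $B_r$ with the automaton of Lemma 3, keeping only pairs of states that agree on the depth of the input. Attach the token and stopping weights for $\theta_0$. The result has $O(k^{\alpha m}m^2/\log m)$ states and is of the form in Lemma 1.

For valid $w$, split $Z(w)$ into valid continuations, invalid ones of length at most $\ell$, and longer invalid ones. Stopping weights are at most 1, so (1) and Lemmas 2 and 3 give
$$Z(w)\le1+\frac1{\ell-1}+\frac{C}{(\ell-1)(1-z)}+C\ell\sum_{t>\ell}(t+2)\big(z\,\ell^{1/L}\big)^t.$$

As $m\to\infty$, we have $\ell\to\infty$ and $z\,\ell^{1/L}\to z<1$. The right side does not depend on $w$ and tends to 1. For large $m$, it is at most $\theta_0/(1-\delta)$. Lemma 1 then gives
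$$f(\sigma\mid w)\ge\frac{\theta_0D_q(\sigma\mid w)}{Z(w)}\ge(1-\delta)D_q(\sigma\mid w)$$
for every valid $w$ and every token $\sigma$. This proves Proposition 1, and with it Theorems 3 and 4. ∎
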